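# Averaging Has a Price: Sharp Error Bounds for Calibrated Sources over Label Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated classifier that outputs a set of labels with probability mass at least $\theta$ errs with probability at most $1-\theta$. We ask what remains of this guarantee when $M$ calibrated sources are averaged over a label hierarchy, their dependence is unknown, and $f$ of them are corrupted. For outputs made of at most $r$ subtrees, the worst-case error under a persistent adversary is exactly $\min\{1,\,2^r(1-\theta)M/(M-f)\}$. A per-example adversary gains one more factor $M/(M-f)$. Each extra subtree thus doubles the error, even with two sources and no corruption. For one subtree, the persistent bound is nontrivial exactly when $\theta>\frac12+\frac f{2M}$, the known threshold for consistency with the honest majority. At high thresholds, the factor 2 for one subtree improves on hierarchies of depth $L$ to a sharp constant $c_L$. We prove $c_1=1$, $c_2=9/8$, $c_3=5/4$ and $c_L=2-(\pi^2 2^{-5/3}+o(1))L^{-2/3}$.

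## 1 Introduction

A common way to combine classifiers over a taxonomy is to average their probabilities and then back off. *Climbing* moves up from the likeliest label until it reaches a node with mean mass at least $\theta$ (Goren et al., 2024). *Node-set predictors* may return several nodes (Zhang et al., 2025; Mortier et al., 2026).

Anonymous (2026) studies climbing when $f$ of $M$ sources are corrupted. That paper shows that the output always contains the deepest subtree supported by an honest majority if and only if $\theta>\theta_c=\frac12+\frac f{2M}$. It protects the majority rather than the true label, because unconstrained honest sources can all be wrong. To bound the error it needs a trusted labelled run of the whole pool, and it leaves a threshold for node-set predictors open.

Honest probability reports are meant to be calibrated, however, and a calibrated source cannot often be confidently wrong. Each source can also be calibrated separately, on its own data. *If the calibration of each source is all we know, how often can backing off on the average miss the truth, and how does the hierarchy affect the answer?* Our contributions:

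- **The price of each subtree** (Theorem 1). We find the exact worst-case error of predictors that output at most $r$ subtrees, for all $r$, all $\theta$ and $M-f\ge2$. It grows as $2^r$. The upper bound rests on a quadratic inequality for trees (Lemma 1) and tolerates imperfect calibration.
- **A threshold for node sets** (Corollary 1). Against a persistent adversary, a nontrivial guarantee exists exactly when $\theta>1-2^{-r}(1-f/M)$. At $r=1$ this is $\theta_c$, although the question makes no reference to a majority.
- **The price of depth** (Theorems 2 and 3). For one subtree and high thresholds, averaging inflates the error by a sharp factor $c_L$. A flat label set costs nothing, two levels cost $9/8$, and three cost $5/4$. We determine the rate at which $c_L$ approaches 2, with its constant.

## 2 Related Work

**Hierarchical prediction under corruption.** We take the setting and the threat regimes from Anonymous (2026). The node-set rule in our lower bounds is that of Zhang et al. (2025), run at a fixed threshold. Mortier et al. (2026) also limit the number of nodes. Both obtain coverage by conformal calibration of one predictor on exchangeable data. Dubey et al. (2026) obtain conformal coverage with Byzantine sources by having all sources score the same labelled examples. We assume no information about the joint law of the sources.

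**Merging under arbitrary dependence.** Twice an average of p-values is a p-value, and the factor 2 is optimal (Rüschendorf, 1982; Meng, 1994; Vovk & Wang, 2020). Majority votes of prediction sets lose the same factor (Gasparin & Ramdas, 2024). These are the closest results. For $r=1$, high thresholds and a persistent adversary, the upper bound of Theorem 1 can be deduced from the first. They do not show whether calibrated probability vectors can attain the factor 2, and we find that at high thresholds this takes unbounded depth. They also do not cover $r\ge2$, where the candidate sets are no longer nested. From this literature we borrow dual bounds of the kind used by Vovk et al. (2022) and couplings with constant sum (Wang & Wang, 2011).

**Pooling calibrated forecasts.** A nontrivial average of distinct calibrated forecasts is not calibrated (Ranjan & Gneiting, 2010). Work on coherent opinions (Dawid et al., 1995) gives sharp bounds on how much calibrated experts can disagree (Burdzy & Pal, 2019; Cichomski & Osękowski, 2022). Robust decision rules have been studied under unknown correlation (de Oliveira et al., 2021), under calibration constraints (Guo et al., 2026) and with adversarial experts (Guo & Kong, 2024). To our knowledge, the dependence of the error on the number of subtrees or on the depth has not been studied.

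## 3 Setting

**Hierarchies.** The labels $\mathcal Y$ are the leaves of a finite rooted tree, all at depth $L$ after padding with single-child nodes. A *ball* is the set of labels below a node, and $B_j(y)$ is the depth-$j$ ball containing $y$. An *$r$-set* is a union of at most $r$ balls.

**Sources and corruption.** We make three assumptions.

**(A1)** The label $Y$ and the clean reports $\mu_1,\dots,\mu_M$, which are probability vectors on $\mathcal Y$, have an arbitrary joint law.

**(A2)** Each source is *calibrated*: $\Pr[Y=y\mid\mu_m]=\mu_m(y)$ for all $y$.

**(A3)** An adversary who sees everything replaces at most $f$ reports by arbitrary probability vectors, and $n=M-f\ge2$.

In **regime A** the corrupted set is chosen for each example. In **regime B** it is fixed in advance.

**Rules.** Fix $r\ge1$ and $\theta\in(0,1)$. An *$(r,\theta)$-rule* maps the observed reports to an $r$-set whose mean observed mass is at least $\theta$. Its *error* is the probability that this set excludes $Y$. The rule $S_{r,\theta}$ returns such a set with the fewest labels, breaking ties arbitrarily. Climbing is a $(1,\theta)$-rule. With a single uncorrupted calibrated source, every $(r,\theta)$-rule would have error at most $1-\theta$, whatever the value of $r$.

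**Conventions.** Put
$$a=\frac{(1-\theta)M}{n},\qquad \kappa=\begin{cases}M/n&\text{in regime A,}\\ 1&\text{in regime B.}\end{cases}$$
Let $H$ be a set of $n$ uncorrupted sources, fixed in regime B. The *honest miss* of a set $S$ is $\frac1n\sum_{m\in H}\mu_m(\mathcal Y\setminus S)$. A set with mean observed mass at least $\theta$ has honest miss at most $a$. The converse holds when the sources outside $H$ put all their mass in the set.

## 4 The price of averaging

We first allow every hierarchy and then fix the depth. Complete proofs are in Appendix A.

**Theorem 1 (The price of each subtree).** *Assume (A1) to (A3).*

*(i) On every hierarchy, every $(r,\theta)$-rule has error at most $2^r\kappa a$.*

*(ii) The supremum of the error of $S_{r,\theta}$ over hierarchies, sources and adversaries equals $\min\{1,2^r\kappa a\}$. For $r=1$ the same holds for climbing.*

*(iii) If (A2) is weakened to $\mathbb E\sum_y(\Pr[Y=y\mid\mu_m]-\mu_m(y))_+\le\xi$ for every $m$, the bound in (i) becomes $2^r\kappa a+2\kappa\xi$.*

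The other sources can make the output depend on $Y$ in ways that source $m$ does not see. We therefore need a bound that holds when each label chooses its own excluding set.

**Lemma 1 (Quadratic Kraft inequality).** *Let $\nu$ be a nonnegative measure on $\mathcal Y$. For each $y$ let $S_y$ be an $r$-set with $y\notin S_y$. Then*
$$\sum_y\nu(y)\,\nu(\mathcal Y\setminus S_y)\ \ge\ 2^{-r}\,\nu(\mathcal Y)^2 .$$

Equality holds for the uniform measure on a binary tree of depth $r$, with $S_y=\mathcal Y\setminus\{y\}$. The inequality has the form of the Motzkin–Straus (1965) theorem, but that theorem does not apply directly, because the relation $y'\in S_y$ is not symmetric.

*Proof sketch of Theorem 1.* Apply Lemma 1 to the part of a source's probability vector that lies on the error event. If that event has probability $\varepsilon$, the honest miss on it averages at least $2^{-r}\varepsilon/\kappa$, and it cannot exceed $a$. For sharpness, hang $2^{r-1}$ deep blocks below a binary tree. Couple the sources so that they agree on a branch only in the block containing $Y$. The rule then spends $r-1$ balls on the other blocks and takes all its risk in that one. □

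**Corollary 1 (Thresholds).** *The worst-case error of $S_{r,\theta}$ is below 1 if and only if*
$$\theta>1-2^{-r}(1-f/M)\ \ \text{in regime B},\qquad \theta>1-2^{-r}(1-f/M)^2\ \ \text{in regime A}.$$
*For $r=1$ the same holds for climbing. Its worst-case error in regime B is $\min\{1,(1-\theta)/(1-\theta_c)\}$.*

For $r\ge2$, no threshold makes $S_{r,\theta}$ safe in the honest-majority sense of Anonymous (2026). If three labels hang from the root and every source reports $(\frac12,\frac12,0)$, only the root has a strict majority, yet the rule drops the third label. Corollary 1 gives the threshold that does exist when the target is the true label.

**Fixing the depth.** A *chain* is a vector $0=p_0\le p_1\le\dots\le p_L$, with increments $d_j=p_j-p_{j-1}$. It records, in units of $a$, the mass that a source puts outside each ball on its favoured path. For $\lambda\in[0,\infty)^L$ define
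$$F_\lambda(p)=\sum_{j=1}^Ld_j\bigl(1+\lambda_j(1-p_j)\bigr),\qquad \Phi(\lambda)=\sup_{\text{chains }p}F_\lambda(p),\qquad c_L=\inf_\lambda\Phi(\lambda).$$

**Theorem 2 (The price of depth).** *Assume (A1) to (A3), $a\le1/14$ and $\kappa a\le1/2$.*

*(i) On every hierarchy of depth $L$, every $(1,\theta)$-rule has error at most $c_L\kappa a$.*

*(ii) On some hierarchy of depth $L$, climbing can have error at least $(1-\epsilon_n)c_L\kappa a$. Here $\epsilon_n$ depends only on $n$ and tends to 0 as $n\to\infty$.*

*(iii) $c_1=1$, $c_2=9/8$ and $c_3=5/4$. Climbing can attain the bound in (i) exactly for every $n\ge2$ when $L\le2$, and for every even $n$ when $L=3$.*

*Proof sketch.* A wrong ball at depth $j$ passes the threshold only if the honest values of $p_j$ average at most 1. Confident sources can compensate for doubtful ones, but only at the same depth. There is thus one constraint per level, and $\lambda_j$ is its multiplier. □

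**Theorem 3 (Deep hierarchies).** *For every $L$, $c_L\le2L/(L+1)$. As $L\to\infty$,*
$$c_L=2-\Bigl(\frac{\pi^2}{2^{5/3}}+o(1)\Bigr)L^{-2/3}.$$

*Proof sketch.* Nearly extremal sources lose confidence along a sine-shaped ramp that spans about $L^{2/3}$ levels and has a random position. If the rescaled position has density $\psi^2$, the shortfall from 2 is $L^{-2/3}$ times $\frac{\pi^2}8\int\psi'^2+\frac\pi4(\int\psi)^2$. Minimizing this is the extremal problem of Nash's inequality on the line, so we take its optimizer (Carlen & Loss, 1993). Matching multipliers come from a differential equation. □

## 5 The bounds in numbers

Table 1 evaluates the theorems for ten sources, the pool size used by Anonymous (2026).

**Table 1:** Exact worst-case error (%, rounded) for $M=10$ calibrated sources at $\theta=0.95$.

| Output | Depth | $f=0$ | $f=2$, regime B | $f=2$, regime A |
|---|---|---|---|---|
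| one ball | 1 | 5.00 | 6.25 | 7.81 |
| one ball | 2 | 5.63 | 7.03 | 8.79 |
| one ball | 3 | 6.25 | 7.81 | 9.77 |
| one ball | any | 10 | 12.5 | 15.63 |
| two balls | any | 20 | 25 | 31.25 |
| three balls | any | 40 | 50 | 62.5 |
| four balls | any | 80 | 100 | 100 |

Allowing a second ball costs more than losing two sources to a per-example adversary. The exponential growth does not need deep trees. When $2^r\kappa a<1$, depth $r$ already allows error $2^{r-1}\kappa a$ (Lemma 2 with the one-level chain $P_1=1$).

## 6 Discussion and limitations

**Choosing the threshold.** To guarantee error at most $\alpha$ with $r$ balls against a persistent adversary, set $1-\theta=2^{-r}\alpha(1-f/M)$. Against a per-example adversary, square the last factor. For one ball, $1/c_L$ replaces $1/2$ within the range of Theorem 2. These guarantees survive any change in the dependence between the sources, provided each remains calibrated.

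**Limitations.** Assumption (A2) concerns the whole probability vector. Temperature scaling does not ensure it, and the quantity $\xi$ in Theorem 1(iii) is hard to estimate when there are many labels. Our lower bounds use wide trees and adversarial dependence, so typical ensembles may do much better. They concern a fixed threshold and do not contradict conformal guarantees for a pool calibrated jointly on exchangeable data. For $L\ge4$ we have no closed form for $c_L$, and we prove it sharp only as $n\to\infty$. We have not determined the exact constant for $r\ge2$ at a fixed depth.

## 7 Conclusion

Calibration of the individual sources is enough to bound the error of backing off on their average, even under corruption. The bound doubles with each subtree allowed in the output. For a single subtree and a persistent adversary, it becomes nontrivial exactly at the honest-majority threshold. At high thresholds, the cost of averaging rises from 1 on flat label sets towards 2 on deep hierarchies.

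## A Proofs

### A.1 The upper bound for $r$-sets

*Proof of Lemma 1.* Adding balls to the hierarchy preserves the hypothesis, and single-child nodes can be suppressed. So we may assume that every internal node has two children.

We prove a stronger claim, in which $S_y$ is a union of at most $k_y\ge0$ balls and the budget $k_y$ depends on $y$. For sets of labels $U,U'$ write
$$\langle U,U'\rangle=\sum_{y\in U,\ y'\in U'}\nu(y)\nu(y')\min(2^{-k_y},2^{-k_{y'}}).$$
The claim is
$$\sum_{y,y'}\nu(y)\nu(y')\mathbf 1[y'\notin S_y]\ \ge\ \langle\mathcal Y,\mathcal Y\rangle .$$
We use induction on the number of labels. With one label, $S_y$ is empty and the claim holds.

Otherwise let $U$ and $W$ be the children of the root. No $S_y$ uses the root, so each of its balls lies in $U$ or in $W$. Say that $y$ *crosses* if $S_y$ meets the child that does not contain $y$. A crossing label has $k_y\ge1$ and uses at most $k_y-1$ balls on its own side. Let $U_1\subseteq U$ and $W_1\subseteq W$ be the crossing labels.

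Apply the induction hypothesis inside $U$, with the budgets on $U_1$ lowered by one. This doubles the kernel on $U_1\times U_1$ and decreases it nowhere. So the pairs inside $U$ contribute at least $\langle U,U\rangle+\langle U_1,U_1\rangle$, and likewise for $W$.

Now take $y\in U$ and $y'\in W$, and consider $\mathbf 1[y'\notin S_y]+\mathbf 1[y\notin S_{y'}]$. If neither label crosses, this sum is 2. If exactly one crosses, the sum is at least 1 and the kernel is at most $\frac12$. In both cases the sum is at least twice the kernel. So the mixed pairs contribute at least $2\langle U,W\rangle-2\langle U_1,W_1\rangle$.

The total is at least
$$\langle\mathcal Y,\mathcal Y\rangle+\bigl(\langle U_1,U_1\rangle+\langle W_1,W_1\rangle-2\langle U_1,W_1\rangle\bigr).$$
The bracket is nonnegative, because $\min(u,v)=\int_0^\infty\mathbf 1[t<u]\mathbf 1[t<v]\,dt$ is a positive semidefinite kernel. □

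*Proof of Theorem 1(i) and (iii).* Let $E$ be the error event, $\varepsilon=\Pr[E]$, and $E_m=E\cap\{m\in H\}$. Let $I$ be the set of all sources in regime A, and $I=H$ in regime B. Then $|I|=\kappa n$ and $\sum_{m\in I}\Pr[E_m]=n\varepsilon$.

Let $\chi(\mu,y)$ be the least value of $\mu(\mathcal Y\setminus S)$ over $r$-sets $S$ that exclude $y$. On $E$ the output excludes $Y$ and has honest miss at most $a$, so
$$\sum_{m\in I}\mathbb E[\mathbf 1_{E_m}\chi(\mu_m,Y)]\le na\varepsilon.$$

Put $\nu_m(y)=\min\{\mu_m(y),\Pr[E_m,Y=y\mid\mu_m]\}$. The hypothesis of (iii) gives $\mathbb E\,\nu_m(\mathcal Y)\ge\Pr[E_m]-\xi$. Apply Lemma 1 to $\nu_m$ and the sets that attain $\chi(\mu_m,y)$. Since $\nu_m\le\mu_m$,
$$\mathbb E[\mathbf 1_{E_m}\chi(\mu_m,Y)\mid\mu_m]\ \ge\ \sum_y\nu_m(y)\chi(\mu_m,y)\ \ge\ 2^{-r}\nu_m(\mathcal Y)^2.$$
Jensen's inequality, over $\mu_m$ and over $m\in I$, now gives
$$na\varepsilon\ge2^{-r}\kappa n\,(\varepsilon/\kappa-\xi)_+^2,\qquad\text{that is,}\qquad(\varepsilon-\kappa\xi)_+^2\le2^r\kappa a\,\varepsilon.$$
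The left side of the last inequality is at least $\varepsilon^2-2\kappa\xi\varepsilon$. This proves (iii), and (i) is the case $\xi=0$. □

### A.2 From chains to calibrated sources

Let $P$ be a random chain with finite support and increments $D_j$, and put $q_j=\mathbb ED_j$. When $q_j>0$, the *level-$j$ law* is the law of $P$ reweighted by $D_j/q_j$.

A *design* consists of $P$ and, for each such $j$, a coupling $(P^1,\dots,P^n)$ of $n$ copies of the level-$j$ law. The coupling *succeeds* when $\sum_iP^i_j\le n$. If $w_j$ is its probability of success, the *value* of the design is $\sum_jq_jw_j$.

**Lemma 2 (Realization).** *Let $0<b<b'<2^{-r}$ and $\beta=2^{r-1}b$. Take a design of length $L$ with $\beta P_L<1$ and $\kappa\beta\,\mathbb EP_L\le1$. Then there are a hierarchy of depth $L+r-1$, calibrated sources, a set $H$ of $n$ sources (fixed in regime B), a random label $X$, and an event of probability $\kappa\beta\sum_jq_jw_j$ on which:*

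*(a) some $r$-set $S^*$ contains $X$, excludes $Y$ and has honest miss at most $b$;*

*(b) every $r$-set that contains $Y$ and has honest miss at most $b'$ strictly contains $S^*$;*

*(c) if $r=1$, then $X$ is the unique likeliest label of every source in $H$.*

Suppose the adversary replaces the reports outside $H$ by point masses at $X$. On this event, $S_{r,\theta}$ errs if $b=a$, by (a) and (b). For $r=1$, climbing errs whenever $b\le a$, by (a) and (c).

*Proof.* **One block.** A *block* is a complete $K$-ary tree of depth $L$, with $K\ge M$ large. Measure depth inside the block and put $\mathrm{Sh}_j(x)=B_{j-1}(x)\setminus B_j(x)$. For a leaf $x$ and a chain $p$, let $\mu_{x,p}$ put mass $1-\beta p_L$ on $x$ and spread mass $\beta d_j$ uniformly on $\mathrm{Sh}_j(x)$ for each $j$. Then $\mu_{x,p}(y)=\mu_{y,p}(x)$.

Let $\Lambda$ be the law of $(X,P,Y)$ when $X$ is uniform, $P$ is independent of $X$, and $Y\sim\mu_{X,P}$. By the symmetry, $\Lambda$ can also be sampled by drawing $Y$ uniformly and then using one of these cases:

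- *Case $j$*, with probability $\beta q_j$: draw $X$ uniformly from $\mathrm{Sh}_j(Y)$ and, independently, $P$ from the level-$j$ law.
- *Case $\infty$*, otherwise: set $X=Y$ and draw $P$ from its law reweighted in proportion to $1-\beta P_L$.

**The sources.** Attach a block to each of the $2^{r-1}$ leaves of a complete binary tree of depth $r-1$. Each source receives one pair $(x,p)$ per block and reports $2^{1-r}\mu_{x,p}$ on that block.

Draw $Y$ uniformly. Independently draw $H$, uniformly in regime A, and an index $J$ with $\Pr[J=j]=\kappa\beta q_j$ and $J=\infty$ otherwise. Assign the pairs as follows.

- In the block of $Y$, if $J=j<\infty$, the sources in $H$ share one leaf $X$, uniform in $\mathrm{Sh}_j(Y)$. They take their chains from the level-$j$ coupling. The remaining sources use case $\infty$.
- In the block of $Y$, if $J=\infty$, all sources use case $\infty$ and $X=Y$.
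- In each other block, independently, the sources receive independent copies of $P$. They are assigned distinct children of the block's root uniformly at random, and each receives a uniform leaf of its child.

In regime B, let the sources outside $H$ instead copy a fixed source in $H$.

Every source is in case $j$ with probability $\beta q_j$. So in the block of $Y$, its pair together with $Y$ has law $\Lambda$. Its pairs in the other blocks are independent and have the same marginal law. Its pairs therefore carry no information about which block contains $Y$, and its report is the conditional law of $Y$ given its pairs. This proves calibration.

**The event.** Take the event that $J<\infty$ and the coupling succeeds. Let $S^*$ consist of $B_J(X)$ and the $r-1$ balls that branch off the path from the root to the block of $Y$. A source in $H$ with chain $P^i$ misses mass $bP^i_J$ on $S^*$. This gives (a).

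For (b), let $S$ be an $r$-set with honest miss at most $b'$. In every block, $S$ keeps at least the fraction $1-2^{r-1}b'>\frac12$ of the mean honest mass. Suppose a block $T$ is not contained in $S$. Then each ball of $S$ lies inside $T$ or inside one of the $r-1$ balls that branch off the path to $T$. All $r$ of these regions meet $S$, so $S\cap T$ is a single ball strictly inside $T$.

If $Y\notin T$, such a ball holds at most the fraction $\frac1n+\frac1{K-1}$ of the mean honest mass of $T$. Since $n\ge2$, this is too little for large $K$. Hence $S$ consists of all the blocks not containing $Y$, together with one ball that holds more than half the mean honest mass of the remaining block. Sets of this form are nested, and $S^*$ is one of them. This gives (b).

Finally, for $r=1$ the label $X$ has mass $1-\beta P^i_L>0$, while every other label has mass at most $1/(K-1)$. This gives (c) for large $K$. □

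*Proof of Theorem 1(ii).* **Designs with value near 2.** Fix integers $h\ge1$ and $N\ge2h+1$, and let $L=N+2h$. Choose $s$ uniformly in $\{1,\dots,N\}$ and let $P$ rise by $1/(h+1)$ at each of the levels $s,\dots,s+2h$. Then $P_L<2$. For $2h+1\le j\le N$ we have $q_j=\frac{2h+1}{N(h+1)}$. Under the level-$j$ law, $P_j=1+U/(h+1)$ with $U$ uniform on $\{-h,\dots,h\}$.

Two copies of $U$ can be coupled with sum zero as $(U,-U)$. Three can be coupled as $(U,U',-U-U')$, where $U'=U+h$ if $U\le0$ and $U'=U-h-1$ otherwise; all three coordinates are uniform. Splitting the $n$ copies into pairs and at most one triple gives $w_j=1$ at these levels. The value is at least $\frac{N-2h}N\cdot\frac{2h+1}{h+1}$, which can be made arbitrarily close to 2.

**The case $2^r\kappa a<1$.** Lemma 2 with $b=a$ gives errors arbitrarily close to $2^r\kappa a$.

**The case $2^r\kappa a\ge1$.** Take $b$ slightly below $2^{-r}/\kappa$, so that $b<a$ and the event of Lemma 2 has probability close to 1. This settles climbing.

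For $S_{r,\theta}$, suppose first that $a<1$, and put $\sigma=(a-b)/(1-b)$. Place the tree of Lemma 2 and $R$ new labels under a new root. Independently, with probability $\sigma$, replace $Y$ by a uniform new label. Mix each clean report with the uniform law on the new labels, with weight $\sigma$. The sources remain calibrated.

Both $S^*$ and the old tree have honest miss at most $\sigma+(1-\sigma)b=a$. Since the old tree is feasible, the output is never the whole label set, and so it contains at most $r$ new labels. Its part in the old tree therefore has honest miss at most $b+\frac{r\sigma}{R(1-\sigma)}$ under the old reports. This is below $b'$ for large $R$. If $Y$ was not replaced, (b) forces an error on the event of Lemma 2. If $Y$ was replaced, it is covered with probability at most $r/R$. So the error can be made arbitrarily close to 1.

If $a\ge1$, then $\theta\le f/M$. Let $Y$ and all clean reports be uniform on more than $1/\theta$ labels, and let the corrupted sources report one wrong label. That label is the only feasible singleton, so the rule always errs. □

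Corollary 1 follows by solving $2^r\kappa a<1$ for $\theta$ and noting that $1-\theta_c=n/(2M)$.

### A.3 Fixed depth

We use three facts. First, summing $d_jp_j=\frac12(p_j^2-p_{j-1}^2+d_j^2)$ gives
$$F_{\mathbf 1}(p)=2-\tfrac12(2-p_L)^2-\tfrac12\sum_jd_j^2.\tag{1}$$
The $L+1$ numbers $2-p_L,d_1,\dots,d_L$ sum to 2, so Cauchy–Schwarz gives $c_L\le2L/(L+1)$.

Second, a chain with a single jump, at level $j$, has $F_\lambda=3-6\lambda_j$ if it jumps to 3, and $F_\lambda=\frac12+\frac14\lambda_j$ if it jumps to $\frac12$. Hence
$$\Phi(\lambda)\le2\quad\Longrightarrow\quad\lambda\in[1/6,6]^L.\tag{2}$$

Third, put $g_j(x)=(1+\lambda_j(1-x))_+$. Given a chain $p$, define $p'_j=p_j$ if $g_j(p_j)>0$, and $p'_j=p'_{j-1}$ otherwise. The increments at the retained levels can only grow, so
$$F_\lambda(p)\le\sum_jd_jg_j(p_j)\le F_\lambda(p')\le\Phi(\lambda).\tag{3}$$
If every $\lambda_j\ge1/6$, then $g_j$ vanishes on $[7,\infty)$ and $p'_L\le7$.

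*Proof of Theorem 2(i).* Fix $\lambda$ with $\Phi(\lambda)\le2$. Define
$$G(\mu,y)=\sum_{j=1}^L\ \sum_{u\text{ sibling of }B_j(y)}g_j\Bigl(\frac{1-\mu(u)}a\Bigr).$$
An output that excludes $Y$ lies inside a sibling $u$ of some $B_j(Y)$, and this $u$ has honest miss at most $a$. Since $g_j(x)\ge1+\lambda_j(1-x)$, an error implies $\sum_{m\in H}G(\mu_m,Y)\ge n$.

By (2) and $7a\le\frac12$, only nodes with $\mu(u)>\frac12$ contribute to $G$. These nodes form a path $u_0,u_1,\dots,u_k$ from the root. Put $p_j=(1-\mu(u_j))/a$ for $j\le k$, and $p_j=p_k$ afterwards. The node $u_j$ is a sibling of $B_j(y)$ exactly when $y\in u_{j-1}\setminus u_j$, a set of mass $ad_j$. By (3),
$$\sum_y\mu(y)G(\mu,y)=a\sum_jd_jg_j(p_j)\le a\Phi(\lambda).$$
Calibration gives $\mathbb E\,G(\mu_m,Y)\le a\Phi(\lambda)$. Summing over the $\kappa n$ sources that can belong to $H$ and using Markov's inequality bounds the error by $\kappa a\Phi(\lambda)$. Take the infimum over $\lambda$. □

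*Proof of Theorem 2(ii).* For every $\lambda\ge0$, the maximum of $F_\lambda$ over chains with $p_L\le7$ is at least $c_L$. This follows from (3) if all $\lambda_j\ge1/6$, and from the jump to 3 otherwise.

Let $\mathcal K$ be the convex hull of the vectors $(p_L,\,d_1(1-p_1),\dots,d_L(1-p_L))$ over these chains. It is compact. Suppose it were disjoint from $[c_L,\infty)\times[0,\infty)^L$. Strict separation would give $\lambda_0,\dots,\lambda_L\ge0$ with
$$\lambda_0p_L+\sum_{j\ge1}\lambda_jd_j(1-p_j)<\lambda_0c_L$$
for all these chains. The zero chain forces $\lambda_0>0$, and dividing by $\lambda_0$ contradicts the previous paragraph.

So some finitely supported random chain has $P_L\le7$, $\mathbb EP_L\ge c_L$ and $\mathbb E[D_j(P_j-1)]\le0$ for all $j$. It also has $\mathbb EP_L\le\mathbb EF_{\mathbf 1}(P)\le2$. Multiply this chain by $1-\eta$, where $\eta=n^{-1/3}$, and use independent couplings. Under the level-$j$ law, $P_j$ now lies in $[0,7]$ and has mean at most $1-\eta$. By Hoeffding's inequality, the value of the design is at least $(1-\eta)(1-e^{-2n\eta^2/49})c_L$. Apply Lemma 2 with $r=1$ and $b=a$. □

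*Proof of Theorem 2(iii).* The upper bounds on $c_L$ follow from three identities:
$$F_{(1)}=1-(p_1-1)^2,\qquad F_{(1/2,\,2)}=\tfrac98-\tfrac12\bigl(p_1-2p_2+\tfrac32\bigr)^2,$$
$$F_{(1/2,\,1,\,2)}=\tfrac54-\tfrac12\bigl(p_2-p_1-\tfrac12\bigr)^2-\tfrac12\bigl(p_2-2p_3+\tfrac32\bigr)^2.$$
By (i) and Lemma 2, it remains to give designs with these values. For $L=1$, take $P_1=1$.

For $L=2$, use two laws for $(P_1,P_2)$. Both have $(q_1,q_2)=(\frac34,\frac38)$.

- The first gives $(0,\frac34),(\frac12,1),(1,\frac54),(\frac32,\frac32)$ the probabilities $\frac18,\frac38,\frac38,\frac18$. Under each level-$j$ law, $P_j$ is symmetric about 1, so two copies can be coupled with sum 2.
- The second gives $(0,\frac34),(\frac34,\frac98),(\frac32,\frac32)$ the probabilities $\frac16,\frac23,\frac16$. Three copies can be coupled with sum 3, by a random ordering of $(\frac34,\frac34,\frac32)$ at level 1 and of $(\frac34,\frac98,\frac98)$ at level 2.

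Split the $n$ coordinates into pairs and at most one triple, use these couplings, and permute the coordinates uniformly. Since the two laws have the same $q_j$, the result is a design for their mixture. Its value is $9/8$.

For $L=3$, let $(P_1,P_2,P_3)$ be $(1,\frac32,\frac32)$ or $(0,\frac12,1)$ with equal probability. Then $(q_1,q_2,q_3)=(\frac12,\frac12,\frac14)$. Under the level-1 and level-3 laws, $P_j=1$. Under the level-2 law, $P_2$ is uniform on $\{\frac12,\frac32\}$. For even $n$, pairing opposite values gives a design of value $5/4$. □

### A.4 Proof of Theorem 3

The bound $c_L\le2L/(L+1)$ was derived from (1). Put $\delta=L^{-1/3}$ and $\gamma_*=\pi^2/2^{5/3}$. Asymptotic notation refers to $L\to\infty$ with $\gamma$ and $\eta$ fixed, and is uniform over chains and levels.

**Upper bound.** Fix $0<\gamma<\gamma_*$. A maximal solution of $\varphi'=(2\gamma+\varphi^2)^2/\pi^2$ exists on an interval of length
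$$\int_{\mathbb R}\frac{\pi^2\,dx}{(2\gamma+x^2)^2}=\frac{\pi^3}{2(2\gamma)^{3/2}}>1.$$
So there is a smooth increasing solution on $[0,1]$, and it satisfies
$$\tfrac\pi2\sqrt{\varphi'}=\gamma+\tfrac12\varphi^2.\tag{4}$$
Set $\lambda_j=1+\delta\varphi(j/L)$ for $0\le j\le L$. Then $\lambda_j-\lambda_{j-1}=\delta^4(\varphi'(j/L)+o(1))$.

Fix $\eta\in(0,\frac12)$ and a chain $p$. If $p_L<2-\eta$, then (1) gives $F_\lambda(p)\le2-\eta^2/2+O(\delta)$, which is below $2-\gamma\delta^2$ for large $L$. Otherwise let $e$ be the first level with $p_e\ge2-\eta$. With $V(x)=x-x^2/2$,
$$d_j(1-p_j)=V(p_j)-V(p_{j-1})-d_j^2/2.$$
For $j>e$ we have $p_j>1$, so replacing $\lambda_j$ by $\lambda_e$ does not decrease $F_\lambda(p)$. Make this replacement, drop the terms $-d_j^2/2$ with $j>e$, and sum by parts:
$$F_\lambda(p)\le p_L+\lambda_eV(p_L)-W,\qquad W=\sum_{j\le e}\Bigl[(\lambda_j-\lambda_{j-1})V(p_{j-1})+\tfrac12\lambda_jd_j^2\Bigr].$$
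All terms of $W$ are nonnegative. Maximizing over $p_L$ gives
$$F_\lambda(p)\le2+\frac{(\lambda_e-1)^2}{2\lambda_e}-W=2+\tfrac12\delta^2\varphi(e/L)^2-W+O(\delta^3).\tag{5}$$

If $W\ge(\gamma+\frac12\max\varphi^2)\delta^2$, this is at most $2-\gamma\delta^2+O(\delta^3)$. Otherwise $d_j=O(\delta)$ for all $j\le e$. The levels $j\le e$ with $p_{j-1}\ge\eta$ form an interval $\mathcal J$ that ends at $e$. On it $V(p_{j-1})\ge\eta/2$, so $|\mathcal J|=O(\delta^{-2})=o(L)$. Hence $\varphi'(j/L)=\varphi'(e/L)+o(1)$ on $\mathcal J$.

Apply the arithmetic–geometric mean inequality to each term, as is standard for phase-transition energies (Modica, 1987):
$$W\ge\delta^2\Bigl(\sqrt{\varphi'(e/L)}-o(1)\Bigr)\sum_{j\in\mathcal J}d_j\sqrt{p_{j-1}(2-p_{j-1})}.$$
The sum is a Riemann sum of mesh $O(\delta)$ that covers $[\eta+O(\delta),2-\eta]$. Since $\int_0^2\sqrt{x(2-x)}\,dx=\pi/2$, it is at least $\pi/2-2\eta-o(1)$. By (4) and (5), in all cases
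$$F_\lambda(p)\le2-\bigl(\gamma-2\eta\max\sqrt{\varphi'}-o(1)\bigr)\delta^2.$$
Letting $L\to\infty$, then $\eta\to0$, then $\gamma\to\gamma_*$ gives $\liminf\,(2-c_L)/\delta^2\ge\gamma_*$.

**Lower bound.** Only multipliers with $\Phi(\lambda)\le2$ matter. We first show that, uniformly over them,
$$\sum_j|\lambda_j-1|=o(L).\tag{6}$$
Fix $\epsilon>0$. Suppose $k$ of the multipliers lie within $\epsilon^2/1000$ of some $z\in[1/6,6]$ with $|z-1|\ge\epsilon$. The chain that rises by $(1+1/z)/(k+1)$ at each of these levels has $p_L\le7$ and
$$F_\lambda\ge\frac k{k+1}\cdot\frac{(1+z)^2}{2z}-\frac{42\epsilon^2}{1000}\ge\frac k{k+1}\Bigl(2+\frac{\epsilon^2}{12}\Bigr)-\frac{42\epsilon^2}{1000}.$$
This exceeds 2 once $k$ is large in terms of $\epsilon$. By (2) and the pigeonhole principle, the number of levels with $|\lambda_j-1|\ge\epsilon$ is bounded in terms of $\epsilon$ alone. This proves (6).

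For a random chain put $e_j=\mathbb E[D_j(P_j-1)]$. Then
$$\Phi(\lambda)\ge\mathbb EF_\lambda(P)=\mathbb EF_{\mathbf 1}(P)-\sum_j(\lambda_j-1)e_j.$$
By (1) and (6), any random chain with $\max_j|e_j|=O(\delta^2/L)$ gives
$$c_L\ge2-\tfrac12\mathbb E(2-P_L)^2-\tfrac12\sum_j\mathbb ED_j^2-o(\delta^2).\tag{7}$$

We construct such a chain. Let $\omega=4^{1/3}$, and let $\psi(s)=\sqrt{\omega/(3\pi)}\,(1+\cos\omega s)$ for $|s|\le\pi/\omega$ and $\psi(s)=0$ otherwise. Then
$$\int\psi^2=1,\qquad\int\psi'^2=\frac{\omega^2}3,\qquad\Bigl(\int\psi\Bigr)^2=\frac{4\pi}{3\omega}.$$
Put $\rho=\psi^2$. Put $v=\pi\psi'/(2\psi)$ where $\psi>0$, and $v=0$ elsewhere. The function $\rho v=\pi\rho'/4$ is Lipschitz, and $\rho v^2=\pi^2\psi'^2/4$ is bounded. With $h=(2+\delta v)_+$ we have, uniformly in $s$,
$$\rho h=2\rho+\delta\rho v+O(\delta^2),\qquad\rho h^2=4\rho+4\delta\rho v+O(\delta^2).$$
This is immediate where $2+\delta v\ge0$. Elsewhere $\delta|v|>2$, so both $\rho$ and $\delta\rho|v|$ are at most $\delta^2\rho v^2$.

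Let $\Gamma(x)=(1+\sin x)/2$ on $[-\pi/2,\pi/2]$, extended by 0 on the left and 1 on the right. Direct integration gives
$$\int\Gamma'(4\Gamma-2)=0,\quad\int x\,\Gamma'(4\Gamma-2)=\frac\pi4,\quad\int\Gamma'(4\Gamma-1)=1,\quad\int\Gamma'^2=\frac\pi8.$$
Draw $s$ with density $\rho$ and set $P(t)=h(s)\Gamma((t-s)/\delta)$. Substituting $s=t-\delta x$ gives, uniformly in $t$,
$$\mathbb E[P'(t)(P(t)-1)]=\int\Gamma'\Bigl[(4\Gamma-2)\bigl(\rho(t)-\delta x\rho'(t)\bigr)+(4\Gamma-1)\frac{\pi\delta}4\rho'(t)\Bigr]dx+O(\delta^2)=O(\delta^2),$$
$$\mathbb E\,P'(t)^2=\delta^{-1}\Bigl(\frac\pi2\rho(t)+O(\delta)\Bigr).$$

Fix $\eta>0$ and let $\ell$ be the probability density on $[-\pi,\pi]$ proportional to $\psi+\eta$. Choose $-\pi=t_0<\dots<t_L=\pi$ so that each interval has $\ell$-mass $1/L$, and set $P_j=P(t_j)$. For large $L$ we have $P_0=0$ and $P_L=h(s)$, because $\omega>1$. Also $t_j-t_{j-1}=(1+o(1))/(L\ell(t))$ uniformly for $t\in[t_{j-1},t_j]$. By Cauchy–Schwarz and $1/(L\delta)=\delta^2$,
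$$\mathbb ED_j^2\le(t_j-t_{j-1})\int_{t_{j-1}}^{t_j}\mathbb E\,P'(t)^2\,dt=\delta^2\int_{t_{j-1}}^{t_j}\Bigl(\frac{\pi\rho}{2\ell}+o(1)\Bigr)dt.$$
It follows that
$$e_j=\int_{t_{j-1}}^{t_j}\mathbb E[P'(t)(P(t)-1)]\,dt+\tfrac12\mathbb ED_j^2=O(\delta^2/L),$$
so (7) applies. Moreover,
$$\mathbb E(2-P_L)^2\le\delta^2\int\rho v^2=\frac{\pi^2\delta^2}4\int\psi'^2,\qquad\int\frac\rho\ell\le\Bigl(\int\psi\Bigr)\Bigl(\int\psi+2\pi\eta\Bigr).$$
Letting $L\to\infty$ and then $\eta\to0$ in (7) gives
$$\limsup\frac{2-c_L}{\delta^2}\le\frac{\pi^2}8\int\psi'^2+\frac\pi4\Bigl(\int\psi\Bigr)^2=\frac{\pi^2\omega^2}{24}+\frac{\pi^2}{3\omega}=\frac{\pi^2}{2\omega}=\gamma_*.\qquad\square$$
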